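# The Worst-Case Value of Each Transshipment in Planar Liner Shipping Networks with Identical Ships

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a liner shipping company can lose by allowing each container at most $k$ transshipments. The ships have a common capacity $C$, demands are given and splittable, and the company pays for sailing, port calls and handling. There are no limits on turnaround or transit times. On planar waterway networks, and for every fixed $k\ge1$, the worst-case ratio between the optimal cost with at most $k$ transshipments and the optimal cost without a limit is

$$\Theta\Big(\sqrt{\log^{(\lceil k/2\rceil)}C}\Big),$$

where $\log^{(t)}$ is the $t$-fold iterated logarithm. Without transshipment the ratio is $\Theta(C)$. The upper bound is constructive, and the lower bound holds already on trees. For a single river served by outbound-inbound lines from its mouth, we show that one transshipment suffices for a constant ratio. The results remain valid when empty containers must be balanced, provided that they cost no more to handle than full ones.

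**Keywords:** Liner Shipping Network Design, Inland Waterway Transport, Transshipment, Empty Container Repositioning, Worst-Case Analysis

## 1. Introduction

Transshipment allows containers with different origins and destinations to share ships. It also adds handling and delay, so carriers commonly limit the number of transshipments per container [2]. It is natural to ask what such a limit costs.

Alfandari et al. [1] optimize one outbound-inbound barge line, with port selection and empty container repositioning. Their model excludes transshipment, and they name non-identical routes and transshipment as directions for further work. We study these two extensions together, under the following assumptions:

1. Any number of lines may be operated, by identical ships of capacity $C$.
2. The weekly demands are given, must be carried, and may be split into single containers.
3. The cost consists of symmetric sailing costs, port call costs and handling costs. Charter costs proportional to time can be included in these.
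4. Turnaround and transit times are not bounded.
5. Transshipment is possible at every port, but at most $k$ times per container.

Gupta et al. [9] showed, for the related Dial-a-Ride problem on $n$ locations, that one transshipment is within a factor $O(\log^2 n)$ of arbitrarily many. This leaves open what the true loss is and whether further transshipments reduce it.

**Contributions.** We answer both questions, up to constant factors for each fixed $k$, on planar networks. These include river basins, canal systems and seas with land obstacles. Table 1 shows the answer. Each odd-numbered transshipment adds one more logarithm, whereas each even-numbered one leaves the order of the worst case unchanged.

Table 1: Worst-case cost of allowing at most $k$ transshipments on planar networks.

| $k$ | $0$ | $1,2$ | $3,4$ | $2t-1,\,2t$ |
|---|---|---|---|---|
| ratio | $\Theta(C)$ | $\Theta(\sqrt{\log C})$ | $\Theta(\sqrt{\log\log C})$ | $\Theta\big(\sqrt{\log^{(t)}C}\big)$ |

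The upper bound (Theorem 2) allows arbitrary port-dependent call and handling costs, and it holds with $\min\{n,C\}$ in place of $C$. The lower bound (Theorem 1) shows that no fixed number of transshipments gives a constant ratio on trees. Without any restriction on the network, the ratio is at least a power of $C$ for each fixed $k$ (Proposition 1).

In these results a line may follow any closed route. For the geography of [1], a single river with lines that start at its mouth, we obtain a constant ratio with one transshipment (Theorem 3).

Section 2 reviews earlier work. Section 3 defines the problem and proves the lower bounds. Section 4 proves the matching upper bound, Section 5 treats the single river, and Section 6 concludes.

## 2. Related Work

**Liner and barge network design.** Brouer et al. [3] give a general integer programming model for liner networks. Balakrishnan and Karsten [2] select services from a given pool subject to transshipment limits. Like [1], these papers develop formulations and solve instances.

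**Worst-case value of transshipment.** In the Dial-a-Ride literature, transshipment is called preemption. Charikar and Raghavachari [4] use the Steiner and flow lower bounds that we also use, and they show a polynomial gap between no preemption and unlimited preemption. Nakao and Nagamochi [14] bound the saving from a single transshipment point. Zhao and Xiao [15] prove strong conditional inapproximability for the problem without preemption, even on stars.

The closest result to ours is the $O(\log^2 n)$ bound of [9], which holds in all metrics. Gørtz et al. [8] develop it for several vehicles and gain a logarithmic factor on minor-free metrics by using sparse covers. We know of no earlier superconstant lower bound on trees for $k\ge1$, and of no earlier upper bound that improves with each further pair of transshipments.

**Techniques.** Choosing hubs through hierarchical decompositions and sparse covers follows [8, 9]. Filling a ship along a tour, and cutting with a random offset, come from tour partitioning [10]. The shrinking-tree argument in Lemma 1 is inspired by the analysis of light spanners [5], and Lemma 3 is a form of the shifting technique [11]. Choosing a hub in proportion to volume is a device from network design [13]. Graphs of large girth are used for lower bounds in [8].

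## 3. Notation and Problem Definition

The input consists of:

- $N$: a set of $n\ge 2$ ports;
- $d(i,j)$: the sailing cost, which is symmetric and satisfies the triangle inequality;
- $F_i\ge0$: the cost of a call at port $i$;
- $H_i\ge0$: the cost of loading or unloading one container at port $i$;
- $D_{ij}\in\mathbb Z_+$: the weekly number of containers from $i$ to $j\neq i$;
- $C$: the capacity of a ship, a positive integer.

An instance is *planar* if $d$ is given by shortest paths in an edge-weighted planar graph, which may have vertices other than ports. We put $m=\min\{n,C\}$ and $\lg x=\max\{1,\log_2x\}$, and write $\lg^{(t)}$ for the $t$-fold iterate. *Efficiently* means in time polynomial in the input size and the number of containers.

### 3.1. Problem Definition

**Definition 1 (Line design with $k$ transshipments).** A *line* is a cyclic sequence of port calls, sailed once a week. A *ride* takes a container from one call of a line to a later call of that line. A *plan* consists of a multiset of lines and, for every container, a sequence of rides from its origin to its destination. No leg of a line may carry more than $C$ containers.

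The *vessel cost* of a plan is the total sailing and call cost of its lines. A ride from $i$ to $j$ has *handling cost* $H_i+H_j$. We denote by $\mathrm{OPT}_k$ the least total cost of a plan in which each container takes at most $k+1$ rides.

Let $\rho_k(C)$ be the supremum of $\mathrm{OPT}_k/\mathrm{OPT}_\infty$ over planar instances with nonzero demand and capacity at most $C$.

### 3.2. Transformation of the Input

Put $c(i,j)=d(i,j)+(F_i+F_j)/2$ for $i\ne j$, and assume that these values are positive. Then $c$ is a metric, and the vessel cost of a line is its $c$-length. If $d$ is planar, so is $c$: move each port $i$ to the end of a new pendant edge of length $F_i/2$.

Let $S$ be the least $c$-length of a forest that connects the two ends of every container, and let

$$\Phi=\frac1C\sum_{i,j}D_{ij}\,c(i,j),\qquad H_0=\sum_{i,j}D_{ij}(H_i+H_j).$$

The lines of any plan contain such a forest, and each leg carries at most $C$ containers. Hence

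$$\mathrm{OPT}_\infty\ge\max\{S,\Phi\}+H_0. \tag{1}$$

**Observation 1 (Empty containers).** Suppose that every port must be balanced by repositioning, leasing or storage, as in [1], and that handling an empty container at $i$ costs at most $H_i$. Add a reversed copy of every line, and return every container empty along its reversed itinerary. This balances all ports and at most doubles the cost. Moreover, all our lower bound instances are already balanced. We can therefore omit empty containers from now on.

**Example (No transshipment).** A separate round trip for every container shows that $\rho_0(C)\le2C$. Conversely, let $d=0$, $F_i=1$ and $H_i=0$. Take a $C$-regular graph on $N$ of girth greater than $C$ [6], and send one container in each direction along each edge. Shuttles between port 1 and the other ports give $\mathrm{OPT}_1\le2n$.

Without transshipment, any $C$ consecutive calls unload at most $3C$ containers. Indeed, at most $C$ were already on board, and the called ports induce a forest in the demand graph. A line with $r\ge C$ calls therefore delivers at most $6r$ containers, and one with $r<C$ calls delivers at most $2r$. Thus $\mathrm{OPT}_0\ge nC/6$ and $\rho_0(C)=\Theta(C)$.

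### 3.3. Lower Bounds

**Theorem 1.** *For all integers $t,g\ge1$ there is an instance on a tree, with balanced demands and zero call and handling costs, such that*

$$\lg^{(t)}C\le96(t+1)^2g^2\qquad\text{and}\qquad \mathrm{OPT}_{2t}\ge\frac g8\,\mathrm{OPT}_\infty .$$

*Proof.* We show that in a cheap plan, a typical container makes little progress during its first $t$ and last $t$ rides. The cargo is too dispersed for the one remaining ride to close the gap.

*Parameters.* Let $G=(4t+4)g$ and $y=2G^2$. Put

$$P_0=1,\qquad b_i=2^yP_{i-1}+1,\qquad P_i=b_iP_{i-1}\quad(1\le i\le y),\qquad B=P_y .$$

Define $z_{t-1}=0$ and $z_{s-1}=G^22^yB^{z_s}$ for $s=t-1,\dots,1$. Finally, let

$$h=4z_0+1,\qquad M=B^h,\qquad C=y2^yB^{h-1}.$$

*The tree.* From the leaves to the root, the edges have *types* $(q,i)$ in lexicographic order, with $1\le q\le h$ and $1\le i\le y$. An edge of type $(q,i)$ has length $\ell_{qi}=2^{i-1}B^{q-1}$, and its upper end has $b_i$ children. All vertices are ports.

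There are $M$ leaves, of which $P_{i-1}B^{q-1}$ lie below each edge of type $(q,i)$. The subtree below such an edge is a *$(q,i)$-side*, and a $(q,1)$-side is also called a *$q$-branch*. Since $b_i\ge4$, the length of the tree is $hM\sum_i2^{i-1}/P_{i-1}\le2hM$.

*The demands.* For each type $(q,i)$, every leaf sends $C/(y\ell_{qi})$ containers of *class* $(q,i)$. This number is an integer. A $(q,i)$-side sends at most $P_{i-1}C/y=(b_i-1)B^{h-1}$ such containers. Divide them into groups $1,\dots,b_i-1$ of size at most $B^{h-1}$, in the same way in every side. Among $b_i$ sibling sides, a container in group $\sigma$ of side $r$ goes to the leaf corresponding to its origin in side $r+\sigma \pmod{b_i}$.

Each leaf then receives as many containers of each class as it sends. At most $C/(y2^y)$ containers of class $(q,i)$ go from one given $(q,i)$-side to another.

Edge lengths at least double from one type to the next, so a container of class $(q,i)$ has distance at most $4\ell_{qi}$. Hence $\Phi\le4hM$. Each edge has the same load in both directions, and separate shuttles on the edges give

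$$\mathrm{OPT}_\infty\le\Phi+2\cdot2hM\le8hM .$$

*A random container.* Suppose that a plan with at most $2t+1$ rides per container costs at most $ghM$. We may regard its lines as closed walks in the tree. By adding rides of length zero, we may assume that each container takes exactly $2t+1$ rides. Let $w_{qi}$ be the length sailed on edges of type $(q,i)$, so that $\sum w_{qi}\le ghM$.

Choose a class $(q,i)$ uniformly, and then one of its $MC/(y\ell)$ containers uniformly, where $\ell=\ell_{qi}$. All containers together travel at most $CghM$. Therefore the distance travelled by the chosen container, divided by $\ell$, has expectation at most $g$. Call the container *typical* if it travels at most $G\ell$ and $q>z_0$. It fails to be typical with probability at most $g/G+1/4$.

For a typical container, let $X_s$ be the $(q-z_s)$-branch containing its origin, for $0\le s<t$. Let $X_t$ be the $(q,i)$-side containing its origin. Consider the following events, each of which includes being typical:

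- $E_s$, for $1\le s\le t$: ride $s$ begins in $X_{s-1}$ and ends outside $X_s$;
- $E'_s$, for $1\le s\le t$: the same event for the reversed itinerary, with the destination in place of the origin;
- $E_*$: ride $t+1$ leads from the $(q,i)$-side of the origin to that of the destination.

Every typical container satisfies one of these $2t+1$ events. We show that each has probability at most $g/G$. This gives the contradiction $1\le1/4+(2t+2)g/G=3/4$. By symmetry, we need not treat $E'_s$.

Fix a class and an event. The event forces the ride in question to traverse an edge of some type $(q',i')$. Suppose that each traversal of such an edge by a line serves in this way at most $R$ containers of the class. Then the conditional probability of the event is at most

$$\frac{w_{q'i'}}{\ell_{q'i'}}\cdot R\cdot\frac{y\ell}{MC}. \tag{2}$$

To bound $R$, note that the ride begins at most $G\ell$ before the traversal and ends at most $G\ell$ after it, measured along the line.

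*Event $E_s$ with $s<t$.* The forced type is $(q-z_s,1)$. Put $a=q-z_{s-1}$, and suppose that a walk of length at most $G\ell$ meets $\nu$ of the $a$-branches. For each $p=a,\dots,q-1$ it meets at least $\nu B^{a-p}$ of the $p$-branches. It therefore traverses at least $\nu B^{a-p}-1$ edges of type $(p,1)$. Summing their lengths gives

$$z_{s-1}\,\nu B^{a-1}-\ell\le G\ell .$$

The $a$-branches met thus contain at most $2G\ell/z_{s-1}$ leaves. The origin must be one of these leaves, so we can take $R=2GC/(yz_{s-1})$. Then (2) is at most

$$\frac{w_{q-z_s,1}}{M}\cdot\frac{G2^yB^{z_s}}{z_{s-1}}=\frac{w_{q-z_s,1}}{GM}.$$

Averaging over the classes gives at most $g/G$.

*Event $E_t$.* The forced type is $(q,i)$. A walk of length at most $G\ell$ meets at most $1+G\ell/B^{q-1}$ of the $q$-branches, which contain at most $2G\ell$ leaves. We can take $R=2GC/y$, and (2) equals $2Gw_{qi}/M$. The average over the $hy$ classes is at most $2Gg/y=g/G$.

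*Event $E_*$.* The forced type is again $(q,i)$. A walk of length at most $G\ell$ meets at most $G+1$ of the $(q,i)$-sides. One traversal therefore serves at most $(G+1)^2C/(y2^y)\le2GC/y$ containers, and the preceding estimate applies.

We conclude that $\mathrm{OPT}_{2t}>ghM\ge(g/8)\,\mathrm{OPT}_\infty$.

*The capacity.* It remains to show $\lg^{(t)}C\le3y=96(t+1)^2g^2$. For $t=1$ we have $C=y2^y$. For $t\ge2$, put $\beta=\log_2B$ and $u_s=5\beta z_s$. From $P_i\le2^{y+1}P_{i-1}^2$ we get $\beta\le(y+1)2^y$. Since $y\ge128$,

$$\log_2C\le u_0,\qquad u_{s-1}=u_{t-2}\,2^{u_s/5}\le2^{u_s}\quad(1\le s\le t-2),\qquad u_{t-2}=5\beta G^22^y\le2^{3y}.$$

Taking logarithms repeatedly completes the proof. □

**Remark 1.** For $t\ge2$ we also have $\log_2n\le\log_2(2M)\le u_0$, so the theorem holds with $n$ in place of $C$. The same is true for $\mathrm{OPT}_1$ with $t=1$. In that case $E_*$ is not needed, so we can take all $b_i=4$, with groups of any size, and obtain $n\le2\cdot4^y$.

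On unrestricted networks the ratio is much larger.

**Proposition 1.** *For each fixed $k$ there are instances, not required to be planar, with arbitrarily large $C$ and $\mathrm{OPT}_k/\mathrm{OPT}_\infty=\Omega(C^{1/(2k+2)})$.*

*Proof.* Let $g\ge1$ be an integer, $p=k+2$ and $\Delta=4g^2p^2+2$. Take a connected $\Delta$-regular graph with unit lengths and girth greater than $4gp+1$ [6], and let $F_i=H_i=0$. Send one container for each ordered pair at distance $p$. Each directed edge lies on $C=p(\Delta-1)^{p-1}$ of the shortest paths. Thus there are $n\Delta C/p$ containers, and $\mathrm{OPT}_\infty\le n\Delta$.

In a plan of cost at most $gn\Delta$, at least half of the containers travel at most $2gp$. Each of these stays within a tree. One of its at most $p-1$ rides must therefore traverse two consecutive edges $e,e'$ of its shortest path, in this order. A fixed traversal of $e$ leaves at most $2gp$ choices of $e'$, and each pair lies on at most $C/(\Delta-1)$ paths. Hence

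$$\frac{n\Delta C}{2p}\le gn\Delta\cdot\frac{2gpC}{\Delta-1},$$

contrary to the choice of $\Delta$. The ratio thus exceeds $g$, while $C=O(g^{2k+2})$. □

## 4. Designing Lines with Few Transshipments

**Theorem 2.** *For every planar instance and every $t\ge1$, one can efficiently find a plan with at most $2t-1$ transshipments per container, handling cost at most $2tH_0$, and vessel cost*

$$O\Big(t+\sqrt{\lg^{(t)}m}\Big)\,(S+\Phi).$$

*The implied constant is absolute.*

We first compute a forest of length at most $2S$ that connects the ends of every container [7], and we treat each of its nontrivial trees separately. Let $V$ be the port set of one tree and $W$ its length. Scale $c$ so that all distances in $V$ exceed 1. Put $\delta_j=8^j$, and let $J$ be the least integer with $\delta_J\ge\operatorname{diam}V$. Then $\sum_{j\le J+3}\delta_j=O(W)$.

### 4.1. Ordering the Ports

On a river, nearby ports are close together in the natural order. We construct an order of $V$ with the same property, apart from exceptions whose total cost over all scales is $O(W)$.

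**Lemma 1.** *There are a tree $T$ of length at most $2W$, whose vertices include $V$, and vertex sets $\mathcal M_1,\dots,\mathcal M_J$ such that:*

*(i) the tree distance satisfies $d_T\ge c$ on $V$, and $\sum_j\delta_j|\mathcal M_j|=O(W)$;*

*(ii) if $u,v\in V$, $c(u,v)\le\delta_j$ and $d_T(u,v)>21\delta_j$, then both $u$ and $v$ are within $T$-distance $21\delta_j$ of $\mathcal M_j$.*

*Proof.* We regard edges as segments, and subdivide them at any point that we mark. We maintain a tree $T$ and a subtree $U$, both initially equal to the given tree. At the start of round $j=1,\dots,J$, every point of $T$ is within $\delta=\delta_j$ of $U$. The round has three steps, in which "mark" refers only to marks of this round.

*Pruning.* Replace $U$ by a minimal subtree from which every point of the old $U$ has distance at most $\delta$. Let $b$ be its number of leaves, with $b=0$ if it is a single point. By minimality, a branch of length $\delta$ was removed at each leaf, so $U$ has lost length at least $b\delta$. Mark its leaves and branching points, or its single point. This uses at most $2b+1$ marks. Every point of $T$ is now within $2\delta$ of $U$.

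*Exchanging.* Repeat the following while there are ports $u,v$ with $c(u,v)\le\delta$ and $d_T(u,v)>21\delta$, such that $u$ has $T$-distance more than $21\delta$ from all marks.

Let $p,q$ be the points of $U$ nearest to $u,v$. The path from $p$ to $q$ is longer than $17\delta$, and its initial part of length $13\delta$ has distance more than $6\delta$ from all marks. Cut this path at a point that is not a vertex and whose distance from $p$ is strictly between $6\delta$ and $7\delta$. This creates two leaves $z',z''$. Add the edge $uv$, of length $c(u,v)$, to $T$. Add the resulting path from $p$ through $u,v$ to $q$, of length at most $5\delta$, to $U$. Mark $u,p,q,z',z''$.

Both $T$ and $U$ remain trees, every point remains within $2\delta$ of $U$, and every branching point of $U$ is marked. The process terminates because $u$ is marked each time. Let $s$ be the number of exchanges.

*Trimming.* Call the two parts of the cut path that have length $6\delta$ and end at $z'$ and $z''$ the *stubs* of an exchange. Every point of a stub is within $6\delta$ of a mark. Hence the stubs are disjoint, and none is cut later in the round. A stub contains no branching point of $U$ when it is created. A later exchange can put one there only through its point $q$. Thus at least $s$ of the $2s$ stubs end the round without a branching point. Remove these from $U$, keeping their inner ends. Every point of $T$ is now within $8\delta=\delta_{j+1}$ of $U$.

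During the round, $U$ loses length at least $b\delta+6s\delta-5s\delta$. Writing $b_j,s_j$ for the values in round $j$, we obtain $\sum_j\delta_j(b_j+s_j)\le W$. In particular, the final tree has length at most $2W$. A path between ports consists of whole original or added edges, so $d_T\ge c$.

Let $\mathcal M_j$ consist of the marks of all rounds from $j$ onwards. Then

$$\sum_j\delta_j|\mathcal M_j|\le2\sum_j\delta_j(2b_j+5s_j+1)=O(W).$$

Property (ii) holds at the end of round $j$. If a path of length at most $21\delta_j$ is cut later, each of its ends remains within $21\delta_j$ of a mark created by such a cut. Hence (ii) holds in the final tree. □

Given an order of $V$, let $[u,v]$ be the interval with ends $u$ and $v$. For $X\subseteq V$, let $\operatorname{len}(X)$ be the $c$-length of the path that visits $X$ in this order. Diameters refer to $c$.

**Lemma 2.** *There are an order of $V$ with $\operatorname{len}(V)\le4W$ and, for $1\le j\le J$, families $\mathcal I_j$ of intervals of diameter at most $63\delta_j$, such that:*

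*(i) $\sum_j\delta_j|\mathcal I_j|=O(W)$;*

*(ii) if $c(u,v)\le\delta_j$, then $[u,v]$ has diameter at most $63\delta_j$, or each of $u,v$ lies in a member of $\mathcal I_j$.*

*Proof.* Root the tree $T$ of Lemma 1. List the ports in depth-first preorder, always taking last the child edge that leads to the deepest leaf. This gives $\operatorname{len}(V)\le4W$.

Following last children decomposes $T$ into descending paths. The top vertex of a path belongs to the path to which it is attached, except that the root belongs to the root path. The subtree beginning with the first edge of a path has depth equal to the length of that path.

Fix $j$ and put $r=21\delta_j$. Call a path *long* if it is longer than $r$ or is the root path, and let $\nu_j$ count the long paths. The paths are edge-disjoint, so summing a geometric series for each gives $\sum_j\delta_j\nu_j=O(W)$.

The *anchor* of a vertex is its nearest ancestor, possibly itself, that belongs to a long path. That path *carries* the vertex. Every vertex is within $r$ of its anchor. The *special points* of a long path are its top, the tops of the long paths attached to it, and the anchors of the members of $\mathcal M_j$ that it carries.

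The ports carried by a long path are listed with weakly descending anchors. Split their list wherever the search enters an attached long path, and wherever it first reaches the anchor of a member of $\mathcal M_j$. Over all long paths, this gives at most $2\nu_j+|\mathcal M_j|$ nonempty *stretches*. Each stretch is an interval of the order, and no special point lies strictly between its first and last anchors.

For each stretch, put two intervals into $\mathcal I_j$: the ports whose anchors are within $r$ of its first anchor, and those whose anchors are within $r$ of its last. They have diameter at most $3r$, and (i) follows.

Suppose that $u$ is in none of these intervals. Its anchor is then more than $r$ from every special point of its path. Hence each vertex within $T$-distance $r$ of $u$ is carried by the same path, and its anchor is within $r$ of that of $u$. Such a vertex is not in $\mathcal M_j$. If it is a port $v$, it is in the same stretch as $u$, and $[u,v]$ has diameter at most $3r$. By Lemma 1(ii), this applies to every $v$ with $c(u,v)\le\delta_j$. □

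A *hierarchy* has, for each integer level $j\le J+3$, a partition of $V$ into intervals of diameter at most $\delta_j$, called *pieces*. Each partition refines the next, and pieces of level at most 0 are single ports. Pieces of different levels are regarded as distinct.

**Lemma 3.** *There are three hierarchies such that, for $1\le j\le J+3$, every interval of diameter at most $\delta_{j-1}$ lies in a level-$j$ piece of one of them.*

*Proof.* Put $r=\delta_{j-1}$. From left to right, divide $V$ greedily into maximal intervals $B_1,B_2,\dots$ of diameter at most $r$. Any interval of diameter at most $r$ meets at most two of these, and they are consecutive. Let *window* $i$ be $B_i\cup B_{i+1}$ if $B_{i+1}$ exists and its first port is within $r$ of the last port of $B_i$. Otherwise let it be $B_i$. Windows have diameter at most $3r$, and every interval of diameter at most $r$ lies in a window.

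In hierarchy $a\in\{0,1,2\}$, for every $i\equiv a\pmod 3$, merge the level-$(j-1)$ pieces that meet window $i$. Keep the other pieces unchanged. No piece meets two of these windows, and the new pieces have diameter at most $5r\le\delta_j$. □

### 4.2. Sharing Ships Between Scales

Fix a hierarchy. The *leader* of a piece is its port with least handling cost, with ties broken by the order. Let $V^{(a)}$ consist of the first ports, last ports and leaders of all level-$a$ pieces, and put $Q^{(a)}=Q\cap V^{(a)}$.

We have $V^{(a+1)}\subseteq V^{(a)}$. Hence $L_a=\operatorname{len}(V^{(a)})$ is nonincreasing in $a$ and is at most $4W$. For $a\le b\le j$, the paths through $V^{(a)}$ and $V^{(b)}$ use the same links between consecutive level-$j$ pieces. Therefore

$$\sum_{Q\text{ of level }j}\big(\operatorname{len}(Q^{(a)})-\operatorname{len}(Q^{(b)})\big)=L_a-L_b. \tag{3}$$

The next lemma is the main step. Each piece receives a small compartment, so that one ship can work for many nested pieces at once.

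**Lemma 4.** *Let $x\ge1$ be an integer and let $1\le g\le C$. Suppose that each piece $Q$, of level $j\ge1$, is assigned $v_Q$ containers, each with a starting port in $Q$ and a target port. Assume that:*

*(i) either $8^x\ge m$, or the containers of every level-$j$ piece $Q$ start in $Q^{(j-x)}$;*

*(ii) the containers of a level-$j$ piece $Q$ have $O(1)$ different targets, all within $O(\delta_j)$ of $Q$.*

*Let $\Psi$ be the sum of $v_Q\delta_j/C$ over all pieces. Let $Z$ be the sum of $\delta_j$ over the pieces that have a target other than their leader. Then all containers can reach their targets in at most one ride each, at vessel cost*

$$O\big(W+xW/g+g\Psi+Z\big).$$

*Proof.* Give $Q$ a compartment of size $a_Q=\min\{v_Q,\lceil C/g\rceil\}$. Thus $a_Q\le C$ and $a_Q\le2C/g$. Let $A(Q)$ be the total size of the compartments of $Q$ and its ancestors.

Choose $\theta$ uniformly from $\{0,\dots,C-1\}$. Call $Q$ a *head* if it has the top level, or if $\lfloor(A(Q)+\theta)/C\rfloor$ is larger than the same expression for its parent. A piece below the top level is a head with probability $a_Q/C$. Every other piece joins the *group* of its nearest ancestor that is a head. Within a group, the compartments of any chain of pieces other than the head have total size less than $C$.

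*Base routes.* For a group, let $X$ be the union of the sets $Q^{(j-x)}$ over its pieces, where $j$ is the level of $Q$. Its base route visits $X$ in order and returns in reverse order. Two ships sail this route. One works for the head, and the other for all remaining pieces of the group.

Build $X$ from the head downwards. Just before a piece $Q$ of level $j$ other than the head is added, $X\cap Q=Q^{(j+1-x)}$. This set contains both ends of $Q$. Adding $Q$ therefore increases $\operatorname{len}(X)$ by

$$\operatorname{len}(Q^{(j-x)})-\operatorname{len}(Q^{(j+1-x)}).$$

By (3), these increases sum over all groups to at most $\sum_j(L_{j-x}-L_{j+1-x})\le4W$.

The top-level heads contribute at most $4W$. Since $\operatorname{len}(Q^{(j)})\le2\delta_j$, the expected contribution of the other heads is at most

$$\sum_Q\frac{a_Q}{C}\operatorname{len}(Q^{(j-x)})\le2\Psi+\frac2g\sum_j(L_{j-x}-L_j)\le2\Psi+\frac{8xW}{g}.$$

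Only polynomially many values of $\theta$ give different groups, and we take the best one.

*Detours.* Suppose first that the containers of each piece $Q$ start in $Q^{(j-x)}$. On the way out, its ship collects those that start at or before the leader. On the way back, it collects the others. Whenever it holds $\lceil C/g\rceil$ containers of $Q$, it makes a round trip through their targets and unloads them. There are at most $gv_Q/C$ such trips, each of length $O(\delta_j)$. Their total cost is $O(g\Psi)$.

On passing the leader in either direction, the ship unloads its remaining containers of $Q$. This needs a further round trip only if $Q$ has a target other than its leader. These trips cost $O(Z)$ in total.

At any moment, the pieces with containers on board all contain a common port of the base route. They form a chain, so the capacity is respected.

*Arbitrary starting ports.* Now suppose that $8^x\ge m$. Treat each container of $Q$ as starting at the leader of its level-$(j-x)$ piece, and fetch it from there by a round trip of length at most $2\delta_j/m$. Each trip either takes all remaining containers of $Q$ at a port or brings their number on board to $\lceil C/g\rceil$.

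If $m=C$, there are at most $v_Q$ trips for $Q$, and the total cost is at most $2\Psi$. If $m=n$, there are at most $n$ trips of the first kind per level, and they cost $O(\sum_j\delta_j)=O(W)$. The trips of the second kind cost $O(g\Psi)$. □

### 4.3. Proof of the Upper Bound

Planarity enters only through the following consequence of [12], stated in [8, Theorem 7 of the arXiv version].

**Sparse cover theorem.** *Given an edge-weighted graph with no $K_r$ minor and $\gamma>0$, one can compute vertex sets, called clusters, of diameter $O(r^2\gamma)$, such that every ball of radius $\gamma$ lies in a cluster and every vertex lies in $O(2^r)$ clusters.*

*Proof of Theorem 2.* We continue to work with one tree of the forest, and $\Phi$ refers to its containers.

*Hubs.* For each $I\in\mathcal I_j$, fix a level-$(j+3)$ piece containing it in one of the three hierarchies. This is possible by Lemma 3, since $63\delta_j\le\delta_{j+2}$. For each $j$, also fix a sparse cover with $\gamma=3\delta_{j+3}$. In each cluster that meets $V$, fix a port of $V$ with least handling cost.

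Consider a container from $u$ to $v$ with $\delta_{j-1}<c(u,v)\le\delta_j$.

- If $[u,v]$ has diameter at most $63\delta_j$, assign both ends to a level-$(j+3)$ piece containing $[u,v]$. The hub of the container is the leader of this piece.
- Otherwise, by Lemma 2, each end lies in a member of $\mathcal I_j$. Assign it to the piece fixed for that member. The two leaders are within $\gamma$ of each other, so some cluster contains both. The hub is the port fixed for that cluster.

Each level-$(j+3)$ piece has $O(1)$ hubs, all within $O(\delta_{j+3})$ of it. At most $|\mathcal I_j|$ such pieces have a hub other than their leader, which gives $Z=O(W)$. The handling cost of a hub is at most that of either end of its container.

*Collection.* We take each container to its hub in at most $t$ rides, treating the three hierarchies separately. Let $e=j+3$ be the level of the piece assigned to its origin. Since $\delta_e\le8^4c(u,v)$, the sum of $\delta_e/C$ over all containers is $O(\Phi)$. Define

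$$x_0=\max\{1,\lceil\log_8m\rceil\},\qquad x_s=\max\{1,\lceil\log_8x_{s-1}\rceil\}.$$

This sequence is nonincreasing, and $x_s\le\lg^{(s+1)}m\le C$.

For $s<t$, ride $s$ takes the container to the leader of the level-$(e-x_s)$ piece containing its origin. If $e-x_s\le0$, the container stays at its origin. Apply Lemma 4 to these pieces with $x=g=x_{s-1}$. Condition (i) holds for $s=1$ because $8^{x_0}\ge m$. For $s>1$ it holds because the container starts in $V^{(e-x_{s-1})}\subseteq V^{(e-x_s-x_{s-1})}$. Here $Z=0$ and

$$\Psi=O(\Phi/8^{x_s})=O(\Phi/x_{s-1}).$$

Each of these $t-1$ stages therefore costs $O(W+\Phi)$.

Ride $t$ takes the container to its hub. Apply Lemma 4 to the assigned level-$e$ pieces, with $x=x_{t-1}$ and $g=\sqrt{x}$. Condition (i) holds for the same reasons, and the cost is $O(\sqrt{x_{t-1}}\,(W+\Phi))$.

*Distribution.* Perform the same construction from the destinations to the hubs, and reverse all its lines and rides.

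Every container now takes at most $2t$ rides. During collection it is handled only at ports that are no more expensive than its origin. During distribution the same holds for its destination. The handling cost is thus at most $2tH_0$. Summing the vessel costs over the trees of the forest proves the theorem. □

**Corollary 1.** *For every fixed $k\ge1$,*

$$\rho_k(C)=\Theta\Big(\sqrt{\lg^{(\lceil k/2\rceil)}C}\Big).$$

*Proof.* Put $t=\lceil k/2\rceil$, so that $\rho_{2t}\le\rho_k\le\rho_{2t-1}$. The upper bound follows from Theorem 2 and (1). For the lower bound, apply Theorem 1 with $g=\big\lfloor\sqrt{\lg^{(t)}C}/(10t+10)\big\rfloor$ if this is positive, and use $\rho_k\ge1$ otherwise. □

**Remark 2.** Theorem 2 extends to networks excluding any fixed minor, with a constant depending on that minor. It also applies to single-vehicle Dial-a-Ride on such networks. Each of the $2t$ stages consists of closed routes that begin and end empty, so one vehicle can perform the stages in turn, at the cost of one additional tour of the ports per stage. For one preemption on planar metrics, the factor $O(\log^2n)$ of [9] thus becomes $O(\sqrt{\log n})$. By Remark 1, this is optimal relative to the Steiner and flow bounds.

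## 5. Outbound-Inbound Lines on a Single River

Now let the ports $1,\dots,n$ lie along one river, with port 1 at its mouth. As in [1], a *river line* leaves port 1, calls at an increasing sequence of ports up to a last port $i$, and returns through a decreasing sequence. It costs $K_i$ plus its call costs, where $0=K_1\le K_2\le\dots\le K_n$. We include the compulsory calls at port 1, and any fixed cost per line, in $K_2,\dots,K_n$, and set $F_1=0$.

The example in Section 3.2 uses only river lines, so excluding transshipment can still cost a factor $\Omega(C)$.

**Theorem 3.** *One can efficiently find a plan of river lines with at most one transshipment per container whose cost is within an absolute constant factor of the best plan of river lines with unlimited transshipment.*

*Proof.* Ignore the direction of a container, and call its two ports its *lower* and *upper end*. Let $u_i$ count the containers with an end at $i$. Let *reach* $e$ be the water between ports $e$ and $e+1$, and let $f_e$ count the containers whose ends it separates. Put

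$$r_e=\max_{e'\ge e}\lceil f_{e'}/C\rceil,\qquad \Lambda=\sum_e(K_{e+1}-K_e)\,r_e+\sum_iF_i\lceil u_i/C\rceil .$$

A line carries at most $2C$ containers across a reach, and a call handles at most $2C$ containers. Since every line starts at the mouth, every plan costs at least $\Lambda/2+H_0$. We construct one of cost $O(\Lambda+H_0)$.

Our ships make each of their stops in both directions, which at most doubles the call costs. It is then enough to respect the capacity with both directions counted together.

*Batches and hubs.* Scan the containers by nonincreasing lower end, adding them to a batch. Close the batch when its size reaches $Cr_i$, where $i$ is the lower end of the container just added, and start a new one. The final batch may remain open. Since $r_e$ is nonincreasing in $e$:

- each batch has at most $Cr_e$ containers with lower end greater than $e$;
- a closed batch with smallest lower end $\alpha$ has size exactly $Cr_\alpha$.

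The *span* of a batch is the interval between its extreme lower ends. Different spans share no reach. The hub of a batch is the lower end of a uniformly random container in it.

*Trunk ships.* A *trunk container* is one that belongs to a closed batch and has its upper end beyond the hub. It travels between these two ports on a trunk ship. At most $2Cr_e$ such rides cross reach $e$. At most $Cr_e$ of them have lower end at most $e$, and the others belong to the one batch whose span contains the reach.

Divide the trunk containers with upper end $i$ into at most $\lceil2u_i/C\rceil$ bundles of size at most $\lceil C/2\rceil$. In order of decreasing $i$, give each bundle to the first trunk ship whose load on reach $i-1$ is at most $C/2$. Its load on lower reaches is no greater at this stage, so the bundle fits. The index of the ship is at most $4r_{i-1}$.

Consequently at most $4r_e$ trunk ships pass reach $e$. They make $O(\lceil u_i/C\rceil)$ stops for upper ends at $i$. For a closed batch of size $v=Cr_\alpha$, at most $4r_\alpha=4v/C$ of them stop at its hub.

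*Feeder ships.* It remains to link the hubs to all lower ends, and to the upper ends of the containers that are not trunk containers. A batch of size $v$ has at most $2v$ such ends. Sort them by decreasing port and cut the list into loads of $C$ ends, the last possibly smaller. Feeder ship $q$ serves load $q$ of every closed batch. This is feasible because each of these loads stays within its span. Each load of the open batch gets its own ship.

We count the feeder ships that pass reach $e$. There are none if $r_e=0$. Closed batches entirely beyond the reach use only ships $1,\dots,2r_e$, and closed batches entirely below it send no ship across. At most two batches remain: a closed batch whose span contains the reach, and the open batch.

Each of these two batches has at most $Cr_e$ lower ends and at most $2Cr_e$ upper ends beyond the reach. Those ends occupy at most $3r_e$ loads. The other loads cross only if the hub is beyond the reach, which has probability at most $\min\{1,Cr_e/v\}$. As there are at most $2v/C+1$ loads, their expected contribution is at most $3r_e$. The expected sailing cost is therefore $O(\Lambda)$.

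A batch with $w$ ends at port $i$ needs at most $w/C+2$ feeder stops for these ends. At most $u_i/C+3$ batches have such ends: the open batch, two closed batches whose span properly contains $\{i\}$, and the closed batches with span $\{i\}$. These stops cost $O(\Lambda)$.

*Costs at the hubs.* A batch of size $v$ causes at most $6v/C$ stops at its hub, plus one if it is open. It causes at most $2v$ additional handling operations there. For its random hub $h$, the expectations of $vF_h$ and $vH_h$ are the sums of $F$ and $H$ over its lower ends. The expected total cost at the hubs is thus $O(\Lambda+H_0)$.

Our cost bound is a sum of terms that each depend on at most one hub. Choosing each hub to minimize its own terms makes the construction deterministic. □

## 6. Conclusion

For identical ships and splittable demands, without time limits, we have determined the worst-case cost of every fixed transshipment limit on planar networks, up to constant factors. On a single river, one transshipment captures the value of unlimited transshipment up to a constant factor. On a river system with tributaries no fixed number does, but every further pair of transshipments adds a logarithm to the bound.

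The constants in our proofs are large, so the results describe orders of growth and do not predict savings at a particular ship size. They concern cost, and do not imply a ratio for the profit objective of [1]. Heterogeneous fleets, unsplittable demands and bounded turnaround times remain open. In terms of the number of ports alone, our bounds match for every fixed $k\ge1$ except $k=2$.
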